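# Natural Conditional Functions and Positive Probabilities Have Incomparable Laws of Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Natural conditional functions (NCFs) and strictly positive probability distributions both obey the graphoid axioms, and they draw the same conclusions from a causal list. Some laws of probabilistic independence are known to fail for NCFs. This paper shows that there are also laws of NCFs that fail for strictly positive distributions. One such law has thirteen variables, and its premises are a causal list and six further statements. It is then proved that, once auxiliary variables are allowed, the two readings of a set of independence statements can be prescribed separately. For any two sets of statements over the same variables there is a single set, over more variables, that constrains a strictly positive distribution on the original variables exactly as the first set does and an NCF exactly as the second does. Variables have finitely many values throughout, with no bound on the number. Finally, for fixed sets of values, the laws of NCFs are identified with the probabilistic laws of bounded dependence.*

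KEYWORDS: ***conditional independence, ranking functions, plain belief, influence diagrams, graphoids***

## INTRODUCTION

Hunter [1] shows that conditional independence for Spohn's natural conditional functions [2] obeys the graphoid axioms, and that the independencies entailed by a causal list are the ones given by d-separation. Both facts are also true of strictly positive probability distributions [3–5]. Since a rank behaves much like the order of magnitude of a probability, one would like to know how far the agreement goes. Can the judgments of irrelevance made by a probabilistic reasoner always be shared by a reasoner who has only plain beliefs?

Spohn [6] and Studený [7, 8] compare the two notions, and Studený gives a law of probability that fails for NCFs. That leaves room for NCFs to be the more general of the two, able to reproduce the independencies of every strictly positive distribution. To my knowledge this possibility has not been excluded.

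Theorem 1 below excludes it by exhibiting a law of NCFs that fails for strictly positive distributions. Theorem 2, the main result, shows that with auxiliary variables the disagreement can take any form at all: what a set of statements says about the probabilities of some variables places no restriction on what it says about their ranks. Theorem 3 describes what a law of NCFs does say about probabilities.

Capital letters denote variables or sets of variables, lowercase letters denote their values, and juxtaposition denotes union. Every variable has a finite set of at least two values. A set of variables may be treated as one variable whose values are tuples. The bracket $[x\ne x']$ is 1 if $x\ne x'$ and 0 otherwise. A distribution or matrix is *positive* if all its entries are strictly positive. A matrix is *stochastic* if each row is a probability distribution.

## TWO NOTIONS OF INDEPENDENCE

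Let $V$ be a finite set of variables. A *state* assigns a value to each member of $V$. An *NCF* over $V$ is a function $\kappa$ from the states to $\{0,1,2,\ldots\}$ that takes the value 0. For $X\subseteq V$, the *rank* $\kappa(x)$ is the least value of $\kappa$ at a state agreeing with $x$, and $\kappa(y\mid x)=\kappa(x,y)-\kappa(x)$. Thus

$$0\le\kappa(x\mid z)\le\kappa(x,y\mid z),\qquad \min_x\kappa(x\mid z)=0. \tag{1}$$

An NCF treats no state as impossible, so its probabilistic counterpart is a positive distribution.

A *statement* is an expression $I(X,Z,Y)$, where $X,Y,Z$ are pairwise disjoint and $X,Y$ are nonempty. An NCF satisfies it if $\kappa(x,y\mid z)=\kappa(x\mid z)+\kappa(y\mid z)$ for all $x,y,z$. Equivalently, $\kappa(x,y,z)$ is the sum of a function of $(x,z)$ and a function of $(y,z)$. For positive distributions, sums are replaced by products. If $\kappa$ satisfies $I(X,Z,Y)$, then $\kappa(y,z\mid x)=\kappa(z\mid x)+\kappa(y\mid z)$, and so

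$$\kappa(y\mid x)=\min_z\{\kappa(z\mid x)+\kappa(y\mid z)\}. \tag{2}$$

We write $\Sigma\models_{\rm rank}\sigma$ if, for every choice of value sets, each NCF satisfying the statements in $\Sigma$ satisfies $\sigma$. The implication is then a *law of NCFs*. The relation $\Sigma\models_{\rm prob}\sigma$ is defined in the same way from positive distributions.

NCFs [1, Theorem 1] and distributions both obey symmetry in $X$ and $Y$, together with the following axioms:

- *Decomposition:* $I(X,Z,YW)\Rightarrow I(X,Z,Y)$.
- *Weak union:* $I(X,Z,YW)\Rightarrow I(X,ZY,W)$.
- *Contraction:* $I(X,ZY,W)\wedge I(X,Z,Y)\Rightarrow I(X,Z,YW)$.

An *influence diagram* is a directed acyclic graph on the variables. Order the variables so that parents precede children. The *causal list* of the diagram says of each variable that, given its parents, it is independent of its other predecessors. A product of conditional probability tables, one for each variable given its parents, satisfies this list. So does a sum of conditional rank tables.

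For a causal list $L$, Hunter's Theorem 2 says that $L\models_{\rm rank}I(X,Z,Y)$ iff $Z$ d-separates $X$ from $Y$ in the diagram. The same criterion describes $\models_{\rm prob}$ [3–5].

## AN EXAMPLE WITH FOUR WITNESSES

Suppose that four witnesses make independent reports $R_1,\ldots,R_4$ about an event $U$. Their reports are combined into a message $C$. The message reaches us in a garbled form having three parts, $A$, $B$, and $D$. From what arrives we prepare four summaries $T_1,\ldots,T_4$. Table 1 gives the influence diagram. We abbreviate

$$R=R_1R_2R_3R_4,\qquad O=ABD.$$

| Variable | Parents |
|---|---|
| $U$ | none |
| $R_1,\ldots,R_4$ | $U$ |
| $C$ | $R_1,R_2,R_3,R_4$ |
| $A$ | $C$ |
| $D$ | $A$ |
| $B$ | $C,D$ |
| $T_1,\ldots,T_4$ | $A,B,D$ |

**Table 1.** An influence diagram on thirteen variables, listed in causal order.

We add six statements that cannot be read from the diagram:

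$$I(C,B,D),\qquad I(R,\emptyset,AB), \tag{3}$$

$$I(U,T_i,R_i)\qquad(i=1,2,3,4). \tag{4}$$

The two statements in (3) restrict the way in which the message is garbled. Those in (4) say that someone who has the $i$th summary learns nothing more about the event from the $i$th witness. Let $\Lambda$ consist of the causal list of Table 1 together with (3) and (4).

These assumptions form a loop. Each report says no more about $U$ than its summary does, each summary says no more than $O$, and $O$ says no more than the four reports together. For probabilities the loop can carry information, because pooling four reports can make up for what is lost in garbling. For ranks, the relevant quantity is the ratio between the ranks that two values of $U$ give to the same observation. Pooling cannot make this ratio more extreme, whereas (3) forces the garbling to move it toward 1. We will see that the witnesses must then be irrelevant to the event.

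## A LAW OF RANKS THAT FAILS FOR PROBABILITIES

THEOREM 1

(i) *Every NCF satisfying $\Lambda$ satisfies $I(U,\emptyset,R)$.*

(ii) *Let a positive distribution of $U$ and a number $\delta>0$ be given. For suitable finite value sets of the other twelve variables, there is a positive distribution $p$ that has the given marginal on $U$ and satisfies $\Lambda$. Moreover, $R_1$ can be taken to have the same values as $U$, with $p(R_1=u\mid U=u)\ge1-\delta$ for every $u$.*

Taking $\delta<1/2$ in (ii) makes $U$ and $R_1$ dependent. Thus $\Lambda\models_{\rm rank}I(U,\emptyset,R)$ but $\Lambda\not\models_{\rm prob}I(U,\emptyset,R)$. In particular, no NCF, on any value sets, satisfies exactly the same statements as $p$.

We need four lemmas. The first says what (3) means for ranks.

LEMMA 1 *If an NCF $\kappa$ satisfies (3) and the causal list of Table 1, then*

$$\kappa(o\mid r')\le4\,\kappa(o\mid r)$$

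*for every value $o$ of $O$ and all values $r,r'$ of $R$.*

Proof The diagram gives $I(C,A,D)$, $I(A,CD,B)$, and $I(R,C,O)$. Let $o=(a,b,d)$. The first two of these statements and $I(C,B,D)$ give, for every $c$,

$$\begin{aligned}
\kappa(a,d\mid c)&=\kappa(a\mid c)+\kappa(d\mid a),\\
\kappa(b,d\mid c)&=\kappa(b\mid c)+\kappa(d\mid b),\\
\kappa(o\mid c)&=\kappa(a,d\mid c)+\kappa(b,d\mid c)-\kappa(d\mid c).
\end{aligned}$$

By (1), the first two equations show that $\kappa(d\mid a)$ and $\kappa(d\mid b)$ are at most $\kappa(o\mid c)$ for every $c$. Since $\kappa(o\mid r)=\min_c\{\kappa(c\mid r)+\kappa(o\mid c)\}$ by (2), both are at most $\kappa(o\mid r)$. The three equations together now give

$$\kappa(o\mid c)\le2\kappa(a,b\mid c)+2\kappa(o\mid r).$$

Using (2) for $I(R,C,O)$ and for $I(R,C,AB)$, we obtain

$$\begin{aligned}
\kappa(o\mid r')&=\min_c\{\kappa(c\mid r')+\kappa(o\mid c)\}\\
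&\le2\min_c\{\kappa(c\mid r')+\kappa(a,b\mid c)\}+2\kappa(o\mid r)\\
&=2\kappa(a,b\mid r')+2\kappa(o\mid r).
\end{aligned}$$

Finally, $I(R,\emptyset,AB)$ gives $\kappa(a,b\mid r')=\kappa(a,b\mid r)\le\kappa(o\mid r)$. ■

So an observation that is unsurprising under one value of $R$ is unsurprising under all of them. For probabilities, the same assumptions allow $O$ to identify $R$ almost without error.

LEMMA 2 *Let the values of $R$ and a number $\eta>0$ be given. There are finite value sets for $C,A,B,D$, positive tables $p(c\mid r)$, $p(a\mid c)$, $p(d\mid a)$, $p(b\mid c,d)$, and a function $\phi$ from values of $O$ to values of $R$, with the following property. The product of these tables with any positive distribution of $R$ satisfies (3), and $p(\phi(O)=r\mid R=r)\ge1-\eta$ for every $r$.*

Proof We first arrange that $O$ carries a little information about $R$. Let $c\in\{0,1,2,3\}$ and $a,b,d\in\{0,1\}$. Define conditional probability tables $f$ and $g$ by

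$$f(1\mid c)=\frac{c+1}{5},\qquad g(d\mid a)=\begin{cases}6/7&\text{if }d=a\\1/7&\text{otherwise.}\end{cases}$$

Put $h(d\mid c)=\sum_af(a\mid c)g(d\mid a)$, so that $h(1\mid c)=(c+2)/7$. Use $f(a\mid c)$ as the table for $A$, $g(d\mid a)$ as the table for $D$, and $f(b\mid c)g(d\mid b)/h(d\mid c)$ as the table for $B$. The distribution of $O$ given $c$ is then

$$w(a,b,d\mid c)=\frac{f(a\mid c)\,g(d\mid a)\,f(b\mid c)\,g(d\mid b)}{h(d\mid c)}.$$

Summing over $a$ leaves $f(b\mid c)g(d\mid b)$. Hence $I(C,B,D)$ holds whatever the distribution of $C$, and $B$ has the same distribution given $c$ as $A$. Direct calculation gives the following values.

| $c$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $875\,w(1,1,1\mid c)$ | 90 | 240 | 405 | 576 |
| $875\,w(1,1,0\mid c)$ | 1 | 5 | 15 | 40 |

Let $(s_0,s_1,s_2,s_3)=(1,-3,3,-1)$. This vector is orthogonal to every affine function of $c$. Its inner products with the two rows of values above are $9$ and $-9$. Choose distinct numbers $\gamma_r\in(0,1/12)$, one for each value of $R$, and set

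$$p(c\mid r)=\tfrac14+\gamma_rs_c.$$

The probabilities given $r$ of the events $A=1$, $B=1$, and $A=B=1$ do not depend on $r$. Since $A$ and $B$ are binary, $I(R,\emptyset,AB)$ holds. On the other hand, the probability given $r$ of $A=B=D=1$ is a constant plus $9\gamma_r/875$, and so is different for different $r$.

Now repeat this experiment $k$ times, independently given $r$. Let each of $C,A,B,D$ be the $k$-tuple of its outcomes. The four tables become products of $k$ positive factors. The factorization that gave $I(C,B,D)$ is preserved, and $p(a,b\mid r)$ still does not depend on $r$. Thus (3) holds.

Let $\phi(o)$ be a value $r$ under which the probability of $(1,1,1)$ in one experiment is nearest to the frequency of $(1,1,1)$ in $o$. By the weak law of large numbers, $p(\phi(O)=r\mid R=r)\to1$ as $k\to\infty$ for each of the finitely many $r$. ■

The next lemma allows a small error to be compensated exactly.

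LEMMA 3 *Let $Q$ be a positive stochastic matrix with $n$ rows. If an $n\times n$ stochastic matrix $H$ is close enough to the identity, then $H^{-1}Q$ exists and is a positive stochastic matrix.*

Proof As $H$ tends to the identity it becomes invertible, and $H^{-1}Q$ tends to $Q$. The rows of $H^{-1}Q$ sum to 1 because $H$, and hence $H^{-1}$, fixes the column vector of ones. ■

The last lemma constructs the summaries from the ungarbled reports.

LEMMA 4 *Let $n\ge2$, let $N$ be the $n\times n$ stochastic matrix whose off-diagonal entries all equal $\epsilon$, and let $M=N^2$. For all sufficiently small $\epsilon>0$ there are positive stochastic matrices $Q_1,\ldots,Q_4$, with rows indexed by $r\in\{1,\ldots,n\}^4$ and columns by $t\in\{1,\ldots,n\}$, such that for all $i,u,v,t$,*

$$\sum_{r:\ r_i=v}\ \Big(\prod_{j=1}^4M(u,r_j)\Big)\,Q_i(r,t)=N(u,t)\,N(t,v). \tag{5}$$

Proof The off-diagonal entries of $M$ are $\beta=2\epsilon-n\epsilon^2$, and its diagonal entries are $\alpha=1-(n-1)\beta$. The probability that three independent draws from a row of $M$ are not all equal is

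$$\pi=1-\alpha^3-(n-1)\beta^3.$$

Take $\epsilon<1/n$ so small that $\alpha>1/2$ and $\pi\le1/8$. Define

$$\rho(t\mid u,v)=\frac{N(u,t)N(t,v)}{M(u,v)}.$$

This is a distribution in $t$, and all its entries are at least $\epsilon^2$. For $u\ne v$,

$$\frac{\rho(t\mid v,v)}{\rho(t\mid u,v)}=\frac{N(v,t)}{N(u,t)}\cdot\frac{\beta}{\alpha}\le\frac1\epsilon\cdot\frac{2\epsilon}{\alpha}\le4,$$

and for $u=v$ the ratio is 1. Therefore the numbers

$$\rho'(t\mid u,v)=\rho(t\mid u,v)-\pi\,\rho(t\mid v,v)$$

lie between $\epsilon^2/2$ and 1, and their sum over $t$ is $1-\pi$. Put

$$\mu(t\mid s,v)=\frac1{\alpha^3-\beta^3}\Big(\rho'(t\mid s,v)-\frac{\beta^3}{1-\pi}\sum_{s'}\rho'(t\mid s',v)\Big).$$

The subtracted term is $O(\epsilon^3)$, so $\mu$ is positive for small $\epsilon$. Since $1-\pi-n\beta^3=\alpha^3-\beta^3$, we have

$$\sum_t\mu(t\mid s,v)=1,\qquad\sum_s\mu(t\mid s,v)=\frac1{1-\pi}\sum_{s}\rho'(t\mid s,v).$$

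Now define

$$Q_i(r,t)=\begin{cases}\mu(t\mid s,r_i)&\text{if }r_j=s\text{ for all three }j\ne i\\ \rho(t\mid r_i,r_i)&\text{if these three entries are not all equal.}\end{cases}$$

The left side of (5) is $M(u,v)$ times

$$\pi\rho(t\mid v,v)+(\alpha^3-\beta^3)\,\mu(t\mid u,v)+\beta^3\sum_s\mu(t\mid s,v).$$

This expression equals $\pi\rho(t\mid v,v)+\rho'(t\mid u,v)$, which is $\rho(t\mid u,v)$. Equation (5) follows. ■

We can now prove Theorem 1.

Proof (i) Let $\kappa$ satisfy $\Lambda$, and fix two values $u,u'$ of $U$. For $0\le\theta\le1$, call a set $S$ of variables other than $U$ *$\theta$-close* if

$$\kappa(s\mid u)\ge\theta\,\kappa(s\mid u')\quad\text{for every value }s.$$

Every such set is 0-close. If $S$ is $\theta$-close and $I(U,S,S')$ holds, then $S'$ is $\theta$-close, because (2) gives

$$\kappa(s'\mid u)\ge\theta\min_s\{\kappa(s\mid u')+\kappa(s'\mid s)\}=\theta\,\kappa(s'\mid u').$$

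Suppose that $R$ is $\theta$-close. The diagram gives $I(U,R,O)$. By (1), (2), and Lemma 1, for all $o$ and $r$,

$$\kappa(o\mid u')=\min_{r'}\{\kappa(r'\mid u')+\kappa(o\mid r')\}\le4\kappa(o\mid r).$$

Hence, with $\theta'=\theta+(1-\theta)/4$,

$$\begin{aligned}
\kappa(r\mid u)+\kappa(o\mid r)&\ge\theta\{\kappa(r\mid u')+\kappa(o\mid r)\}+(1-\theta)\kappa(o\mid r)\\
&\ge\theta'\kappa(o\mid u').
\end{aligned}$$

Minimizing over $r$ shows that $O$ is $\theta'$-close. The diagram gives $I(U,O,T_i)$, so each $T_i$ is $\theta'$-close. By (4), so is each $R_i$. The diagram also gives $\kappa(r\mid u)=\sum_i\kappa(r_i\mid u)$, and likewise for $u'$. Therefore $R$ itself is $\theta'$-close.

Since $1-\theta'=\frac34(1-\theta)$, repeating this step from $\theta=0$ shows that $R$ is $\theta$-close for $\theta$ arbitrarily near 1. Thus $\kappa(r\mid u)\ge\kappa(r\mid u')$. As $u$ and $u'$ were arbitrary, $\kappa(r\mid u)$ does not depend on $u$, and $I(U,\emptyset,R)$ holds.

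(ii) Let $U$, the $R_i$, and the $T_i$ have values $1,\ldots,n$. Choose $\epsilon$ so small that Lemma 4 applies and the diagonal entries of $M$ are at least $1-\delta$. Use the given distribution for $U$ and the table $M(u,r_i)$ for each $R_i$. Take the tables for $C,A,D,B$ from Lemma 2, and let

$$H(r,r')=p(\phi(O)=r'\mid R=r).$$

By Lemma 3 we may choose $\eta$ in Lemma 2 so small that the four matrices $H^{-1}Q_i$ are positive and stochastic. Give $T_i$ the table

$$p(t_i\mid o)=(H^{-1}Q_i)(\phi(o),t_i).$$

The product of all these tables is a positive distribution satisfying the causal list and (3). In it,

$$p(t_i\mid u,r)=(HH^{-1}Q_i)(r,t_i)=Q_i(r,t_i).$$

By (5), $p(u,r_i,t_i)=p(u)N(u,t_i)N(t_i,r_i)$. This factorization is (4). ■

The proof of (i) does not use the fact that ranks are integers. With infima in place of minima, it applies equally to nonnegative real ranks on infinite value sets.

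## PRESCRIBING THE TWO NOTIONS SEPARATELY

Let $V\subseteq V^+$. An *extension* of an NCF or distribution over $V$ is an NCF or distribution over $V^+$ having the given one as its marginal. The finite value sets of the new variables are chosen as part of the extension.

THEOREM 2 *Let $\Gamma$ and $\Delta$ be any two sets of statements over $V$. From $\Gamma$ and $\Delta$ alone one can construct a set $\Sigma$ of statements, over $V$ and $4|\Gamma|+12|\Delta|$ new variables, such that for all finite value sets of the variables in $V$:*

(i) *A positive distribution over $V$ has a positive extension satisfying $\Sigma$ iff it satisfies $\Gamma$.*

(ii) *An NCF over $V$ has an extension satisfying $\Sigma$ iff it satisfies $\Delta$.*

The proof rests on two lemmas. Each imposes a given statement $\sigma=I(X,Z,Y)$ in one theory while imposing nothing in the other.

For the first, let $\Sigma_{\rm rank}(\sigma)$ consist of a copy of $\Lambda$, in which $U$ is the set $XZ$ and the other twelve variables are new, together with the statement $I(X,ZR_1,Y)$.

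LEMMA 5 *Every positive distribution over $V$ has a positive extension satisfying $\Sigma_{\rm rank}(\sigma)$. An NCF over $V$ has an extension satisfying $\Sigma_{\rm rank}(\sigma)$ iff it satisfies $\sigma$.*

Proof Let $p$ be a positive distribution over $V$, let $W$ be the set of new variables, and put $Q(u,y)=p(y\mid u)$. Theorem 1(ii) gives a positive distribution $p_0(u,w)$ that satisfies $\Lambda$ and has marginal $p(u)$. Its matrix $M(u,r_1)=p_0(r_1\mid u)$ can be taken as close to the identity as we please. By Lemma 3 we may therefore suppose that $Q'=M^{-1}Q$ is positive and stochastic. Define

$$p_1(u,w,y)=p_0(u,w)\,Q'(r_1,y).$$

This positive distribution satisfies $\Lambda$ and $I(XZ,R_1,Y)$, and hence $I(X,ZR_1,Y)$ by weak union. Its marginal on $UY$ is $p(u)(MQ')(u,y)=p(u,y)$. Multiply $p_1$ by the conditional distribution, under $p$, of the rest of $V$ given $UY$. The result is the required extension.

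Suppose next that an extension of an NCF $\kappa$ satisfies $\Sigma_{\rm rank}(\sigma)$. By Theorem 1(i) it satisfies $I(XZ,\emptyset,R)$, and hence $I(X,Z,R_1)$ by decomposition and weak union. Contraction with $I(X,ZR_1,Y)$ gives $I(X,Z,R_1Y)$, and decomposition gives $\sigma$.

Conversely, let $\kappa$ satisfy $\sigma$. Make the new variables binary and set $\kappa^+(v,w)=\kappa(v)$. Then $U$ and the twelve new variables are mutually independent, so $\Lambda$ holds. The statement $I(X,ZR_1,Y)$ reduces to $\sigma$. ■

For the second lemma, take four new variables $A,B,X^*,Y^*$. Let $\Sigma_{\rm prob}(\sigma)$ consist of

$$I(A,XYZ,B),\qquad I(X^*,X,YZAB),\qquad I(Y^*,Y,XZABX^*), \tag{6}$$

$$I(X,ZA,Y),\qquad I(X,ZB,Y),\qquad I(A,ZX^*Y^*,B). \tag{7}$$

The variables $X^*$ and $Y^*$ will be fallible copies of $X$ and $Y$. For ranks, a sufficiently reliable copy screens off exactly as well as the original does.

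LEMMA 6 *Every NCF over $V$ has an extension satisfying $\Sigma_{\rm prob}(\sigma)$. A positive distribution over $V$ has a positive extension satisfying $\Sigma_{\rm prob}(\sigma)$ iff it satisfies $\sigma$.*

Proof Let $\kappa$ be an NCF over $V$, and let $m$ be its largest value. Give $X^*$ the values of $X$ and $Y^*$ the values of $Y$. Give each of $A$ and $B$ the values of $XY$. For $a=(x_0,y_0)$ put

$$\lambda(a\mid x,y,z)=\kappa(x_0,y_0,z)-\kappa(x,y,z)+m[x\ne x_0]+m[y\ne y_0].$$

This integer lies between 0 and $3m$, and it is 0 when $a=(x,y)$. Hence

$$\kappa^+=\kappa(v)+\lambda(a\mid x,y,z)+\lambda(b\mid x,y,z)+7m[x^*\ne x]+7m[y^*\ne y]$$

is an extension of $\kappa$. Being a sum of conditional rank tables, it satisfies (6). We have

$$\kappa^+(x,y,z,a)=\kappa(x_0,y_0,z)+m[x\ne x_0]+m[y\ne y_0],$$

which gives $I(X,ZA,Y)$. The same argument applies to $B$.

To compute $\kappa^+(z,x^*,y^*,a,b)$, first minimize over the variables of $V$ outside $XYZ$, and then over $(x,y)$. The choice $(x,y)=(x^*,y^*)$ gives at most $7m$, and every other choice gives at least $7m$. So

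$$\kappa^+(z,x^*,y^*,a,b)=\kappa(x^*,y^*,z)+\lambda(a\mid x^*,y^*,z)+\lambda(b\mid x^*,y^*,z).$$

This gives the last statement in (7).

Now suppose that a positive distribution $p$ satisfies (6) and (7). Fix $z,x^*,y^*$, and let $q$ be the conditional distribution of $XYAB$ given these values. By (6),

$$q(x,y,a,b)\ \propto\ p(x,y,z)\,p(a\mid x,y,z)\,p(b\mid x,y,z)\,p(x^*\mid x)\,p(y^*\mid y).$$

Thus $q$ satisfies $I(A,XY,B)$. The last two factors involve $x$ and $y$ separately, so (7) shows that $q$ also satisfies $I(X,A,Y)$, $I(X,B,Y)$, and $I(A,\emptyset,B)$.

By a rule of Studený [9], these four statements imply $I(X,\emptyset,Y)$. Indeed, writing $J$ for conditional mutual information and expanding in entropies gives

$$\begin{aligned}
&J(A;B\mid XY)+J(X;Y\mid A)+J(X;Y\mid B)+J(A;B)\\
&\qquad=J(X;Y\mid AB)+J(A;B\mid X)+J(A;B\mid Y)+J(X;Y).
\end{aligned}$$

For $q$ the left side is zero, and every term on the right is nonnegative.

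It follows that $p(x,y,z)p(x^*\mid x)p(y^*\mid y)$ is a function of $x$ times a function of $y$. Dividing by the last two factors, which are positive, shows that the same is true of $p(x,y,z)$. Since $z$ was arbitrary, $p$ satisfies $\sigma$.

Conversely, if a positive distribution over $V$ satisfies $\sigma$, adjoining four independent fair coins satisfies (6) and (7). ■

Theorem 2 follows by combining these constructions.

Proof Let $\Sigma$ be the union of the sets $\Sigma_{\rm prob}(\sigma)$ for $\sigma\in\Gamma$ and the sets $\Sigma_{\rm rank}(\sigma)$ for $\sigma\in\Delta$. Use pairwise disjoint sets $W_1,\ldots,W_k$ of new variables for these pieces.

If a positive distribution satisfies $\Sigma$, its marginal on $V$ satisfies $\Gamma$ by Lemma 6. Conversely, let $p$ be positive and satisfy $\Gamma$. By Lemmas 5 and 6, for each $j$ it has a positive extension $p_j$ to $VW_j$ satisfying the $j$th piece. The positive distribution

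$$p(v)\prod_jp_j(w_j\mid v)$$

has every $p_j$ as a marginal, and so satisfies $\Sigma$. This proves (i).

If an NCF satisfies $\Sigma$, its marginal on $V$ satisfies $\Delta$ by Lemma 5. Conversely, if $\kappa$ satisfies $\Delta$, the two lemmas give an extension $\kappa_j$ for each piece. By (1), the NCF

$$\kappa(v)+\sum_j\kappa_j(w_j\mid v)$$

has every $\kappa_j$ as a marginal, and so satisfies $\Sigma$. This proves (ii). ■

For a causal list, the probabilistic consequences and the rank consequences are identical. The first corollary shows how completely this fails for general sets of statements.

COROLLARY 1 *Let $p$ be any positive distribution over $V$, and let $\kappa$ be any NCF over $V$. There is a finite set $\Sigma$ of statements over a superset of $V$ such that, for every statement $\sigma$ over $V$,*

$$\Sigma\models_{\rm prob}\sigma\ \text{ iff }\ p\text{ satisfies }\sigma,\qquad\Sigma\models_{\rm rank}\sigma\ \text{ iff }\ \kappa\text{ satisfies }\sigma.$$

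Proof Let $\Gamma$ and $\Delta$ be the sets of all statements satisfied by $p$ and by $\kappa$. By Theorem 2, $\Sigma$ entails these statements in the respective senses. The extensions of $p$ and $\kappa$ show that it entails no others over $V$. ■

COROLLARY 2 *Every positive distribution over $V$ has a positive extension $p^+$ with the following property. Any NCF that satisfies all the statements satisfied by $p^+$, on whatever value sets, makes the variables of $V$ mutually independent.*

Proof Take $\Gamma$ to be empty and $\Delta$ to be the set of all statements over $V$. ■

## WHAT A LAW OF RANKS SAYS ABOUT PROBABILITIES

An order of magnitude ignores bounded factors. This suggests that independence of ranks corresponds to bounded dependence of probabilities. For a positive distribution $p$ and a statement $\sigma=I(X,Z,Y)$, put

$$d_\sigma(p)=\max_{x,y,z}\left|\log\frac{p(x,y\mid z)}{p(x\mid z)\,p(y\mid z)}\right|.$$

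THEOREM 3 *Fix finite value sets for $V$. For a set $\Sigma$ of statements and a statement $\sigma$ over $V$, conditions (i) and (ii) are equivalent.*

(i) *Every NCF on these value sets that satisfies $\Sigma$ satisfies $\sigma$.*

(ii) *There is a constant $K$ such that every positive distribution on these value sets satisfies*

$$d_\sigma(p)\le K\Big(1+\sum_{\tau\in\Sigma}d_\tau(p)\Big).$$

Proof Let $\Theta$ be the set of states. For any real function $\lambda$ on $\Theta$, form marginals by minimization. For a statement $\tau=I(X,Z,Y)$ put

$$e_\tau(\lambda)=\max_{x,y,z}|\lambda(x,y,z)+\lambda(z)-\lambda(x,z)-\lambda(y,z)|.$$

This quantity is positively homogeneous and is unchanged when a constant is added to $\lambda$. An NCF satisfies $\tau$ iff $e_\tau$ vanishes on it. If $\lambda=-\log p$, then $\lambda(x)-\log|\Theta|\le-\log p(x)\le\lambda(x)$ for every marginal. Therefore

$$|d_\tau(p)-e_\tau(-\log p)|\le2\log|\Theta|. \tag{8}$$

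(ii) $\Rightarrow$ (i). Let $\kappa$ satisfy $\Sigma$, and let $p_t$ be proportional to $\exp(-t\kappa)$. By (8), $d_\tau(p_t)\le2\log|\Theta|$ for $\tau\in\Sigma$, while $d_\sigma(p_t)\ge t\,e_\sigma(\kappa)-2\log|\Theta|$. Letting $t\to\infty$ gives $e_\sigma(\kappa)=0$.

(i) $\Rightarrow$ (ii). Put $e=\sum_{\tau\in\Sigma}e_\tau$. The functions $e$ and $e_\sigma$ are built from the coordinates of $\lambda$ by finitely many sums, differences, minima, and maxima. So $\mathbb R^\Theta$ is a finite union of rational polyhedral cones on each of which both functions are linear. Each cone consists of the nonnegative combinations of finitely many integer vectors.

If such a generator $g$ has $e(g)=0$, then $g-\min g$ is an NCF satisfying $\Sigma$, and (i) gives $e_\sigma(g)=0$. Hence there is a constant $K_0$ with $e_\sigma\le K_0e$ at all the generators. By linearity on each cone, this inequality holds everywhere. Now apply (8). ■

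For example, on fixed value sets the assumptions $\Lambda$ bound the probabilistic dependence between $U$ and $R$, although they need not remove it. The value sets in Theorem 1(ii) must therefore grow as $\delta$ tends to zero.

## COMPARISONS

The closest earlier work is that of Spohn [6] and Studený [7, 8]. Studený shows that independence has different formal properties for probabilities, database relations, and NCFs, and that none of the three has a finite complete axiomatization. Hannula [10] treats all three as relations over semirings and proves the semigraphoid and graphoid axioms under algebraic hypotheses.

The intersection axiom is a law of NCFs that fails for distributions with zeros, but it holds for positive distributions. Theorem 1 gives a difference in this direction that does not come from zeros. Theorem 2 passes from single counterexamples to arbitrary prescribed differences in both directions at once.

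Several ingredients have earlier sources. The probabilistic step in Lemma 6 is Studený's four-variable rule [9]. What the lemma adds is a way of attaching the premises of that rule to an arbitrary NCF. Three of the same premises, $I(C,A,D)$, $I(C,B,D)$, and $I(A,CD,B)$, appear in $\Lambda$. For database relations they imply $I(C,AB,D)$, and Lemma 1 is a quantitative relative of that implication.

The use of several noisy copies to restore a degraded signal goes back to von Neumann [11]. The iteration in Theorem 1(i) resembles Doeblin's contraction argument for Markov chains. Theorem 3 is an elementary consequence of Spohn's reading of ranks as orders of magnitude [2]. Kenig and Suciu [12] study a different kind of approximate implication, in which dependence is measured by mutual information.

## CONCLUSIONS

Hunter's theorems allow a single influence diagram to be read either probabilistically or in terms of plain belief. Once further independence statements are added, the choice of reading matters, and neither theory contains the other. A positive distribution may have independencies that an NCF can respect only by declaring an almost perfectly reliable witness irrelevant. By Corollary 2, every positive distribution is part of a larger one whose independencies an NCF can respect only by erasing all dependence among the original variables.

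The constructions use auxiliary variables with many values, and I do not claim that thirteen is the least number of variables for which a law of NCFs can fail. It also remains to be determined whether the set $\Sigma$ in Theorem 2 can be taken to be the union of a bounded number of causal lists.

## References

1. Hunter, D., Graphoids and natural conditional functions, *Int. J. Approx. Reasoning* **5**, 489–504, 1991.

2. Spohn, W., Ordinal conditional functions: a dynamic theory of epistemic states, in *Causation in Decision, Belief Change, and Statistics*, Vol. II (W. L. Harper and B. Skyrms, Eds.), Kluwer, Dordrecht, 105–134, 1988.

3. Verma, T., and Pearl, J., Causal networks: semantics and expressiveness, in *Uncertainty in Artificial Intelligence*, Vol. 4, North-Holland, Amsterdam, 69–76, 1990.

4. Geiger, D., and Pearl, J., On the logic of causal models, in *Uncertainty in Artificial Intelligence*, Vol. 4, North-Holland, Amsterdam, 3–14, 1990.

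5. Meek, C., Strong completeness and faithfulness in Bayesian networks, in *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418, 1995.

6. Spohn, W., On the properties of conditional independence, in *Patrick Suppes: Scientific Philosopher*, Vol. 1 (P. Humphreys, Ed.), Kluwer, Dordrecht, 1994.

7. Studený, M., Formal properties of conditional independence in different calculi of AI, in *Symbolic and Quantitative Approaches to Reasoning and Uncertainty*, Lecture Notes in Computer Science, Vol. 747, Springer-Verlag, Berlin, 341–348, 1993.

8. Studený, M., Conditional independence and natural conditional functions, *Int. J. Approx. Reasoning* **12**(1), 43–68, 1995.

9. Studený, M., Multiinformation and the problem of characterization of conditional independence relations, *Problems of Control and Information Theory* **18**, 3–16, 1989.

10. Hannula, M., Conditional independence on semiring relations, arXiv:2310.01910, 2023.

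11. von Neumann, J., Probabilistic logics and the synthesis of reliable organisms from unreliable components, in *Automata Studies* (C. E. Shannon and J. McCarthy, Eds.), Princeton Univ. Press, Princeton, N.J., 43–98, 1956.

12. Kenig, B., and Suciu, D., Integrity constraints revisited: from exact to approximate implication, *Log. Methods Comput. Sci.* **18**(1), 2022.
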